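# Sharp worst-case double descent from conditioning and feature correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Past the interpolation threshold, the risk of a linear readout depends on how its features are conditioned and correlated. Meyer et al. recently proposed two numbers to describe this dependence in quantum extreme learning machines (QELMs): the covariance condition number $\kappa$ and a spectral correlation measure $\rho$. Their bound is linear in $\kappa$ and applies only when the overparametrization ratio $\gamma$ exceeds a constant set by the sub-Gaussian norm. We determine the worst-case asymptotic risk of the minimum-norm interpolator, up to universal constants, for every $\gamma>1$, $\kappa\ge1$ and $\rho\in[0,1]$. At fixed $\gamma$, the worst-case variance has order $\sqrt\kappa+\rho\kappa$. At $\rho=0$ we compute it exactly. The upper bounds allow the sub-Gaussian norm to grow almost as fast as the square root of the dimension, and QELM feature maps attain the lower bounds.

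## I. Introduction

A linear model with more features than samples can fit noisy labels exactly and still predict well [1, 2]. QELMs are models of this kind, because only a linear readout of a fixed circuit is trained. The joint law of their features is rarely known, so one would like to predict the risk from a few summary statistics.

Meyer et al. [3] propose two such statistics. For $d$ features with population covariance $\Sigma$ and whitened feature vector $z$, these are the condition number $\kappa(\Sigma)$ and, after normalization,
$$\rho_d:=\lambda_{\max}(\operatorname{Cov}(z\otimes z))/d .$$
Their main bound (Theorem 2 and Equation (3) of [3]) assumes that $\|z\|=\sqrt d$ and that $z$ has sub-Gaussian norm $K$. For $n$ samples and $d/n\to\gamma$, it reads
$$\mathcal R=\sigma^2+\mathcal O\Big(\|w_*\|^2\lambda_{\max}(\Sigma)+\frac{\sigma^2\kappa(\Sigma)}{(\sqrt\gamma-C_K)^2}\Big).\tag{1}$$
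It requires $\gamma>C_K^2$, does not involve $\rho_d$, and comes with no lower bound in $\kappa(\Sigma)$.

Sharper results need more structure. Exact but implicit risk formulas [2, 4, 5] and recent local laws [6, 7] assume independent coordinates or concentration of quadratic forms, which corresponds to $\rho_d\to0$. The bounds of Tsigler and Bartlett [8] allow dependence, but their constants involve $K$ and the conditioning of a random Gram matrix. The closest works beyond the concentrated case treat Gaussian mixtures. Huang et al. [9] locate additional risk peaks for commuting covariances. Moisescu-Pareja and Dohmatob [10] compute a peak that grows as the square root of a scale ratio in a random-feature model. Additional peaks from anisotropy alone appear in [11]. These works do not determine how large the risk can be for given values of the two statistics.

We answer that question in three parts. First, we show that the singularity at $C_K^2$ in Equation (1) is an artifact of its proof. Second, we prove an explicit risk bound in $(\gamma,\kappa,\rho)$ whose constant is universal. Third, we construct feature maps that attain this bound, up to a universal factor, at every value of the three parameters.

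## II. Results

**Learning setup.** The inputs $x_1,\dots,x_n$ are i.i.d., and each label is $w_*^\top\phi(x_j)$ plus independent centered noise of variance $\sigma^2$. Put $\Sigma=\mathbb E[\phi(x)\phi(x)^\top]\succ0$, $z=\Sigma^{-1/2}\phi(x)$ and $\Phi=[\phi(x_1),\dots,\phi(x_n)]$. Let $P_\Phi$ project onto the range of $\Phi$. Conditionally on the training inputs, the minimum-norm interpolator has risk $\mathcal R_n=\sigma^2+\mathsf B_n+\sigma^2\mathsf V_n$, where
$$\mathsf B_n=\|\Sigma^{1/2}(I-P_\Phi)w_*\|^2,\qquad \mathsf V_n=\operatorname{Tr}\big(\Sigma\Phi(\Phi^\top\Phi)^{-2}\Phi^\top\big).$$
We bound these quantities almost surely, as the proof of Equation (1) does.

**Assumption 1.** The models are indexed by $d$, with $d/n\to\gamma\in(1,\infty)$, and:

1. $\mathbb P(|\|z\|^2/d-1|>\eta)=\mathcal O(d^{-q})$ for all fixed $\eta,q>0$;
2. the sub-Gaussian norm of $z$ is $\mathcal O(d^{1/2-c})$ for some $c>0$;
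3. $\kappa(\Sigma)\le\kappa$ and $\limsup\rho_d\le\rho$, where $\kappa\ge1$ and $\rho\in[0,1]$ are fixed.

Items 1 and 2 relax the hypotheses of [3]. They imply $\limsup\rho_d\le1$, since $(z^\top Az)^2\le\|z\|^2\|Az\|^2$. Thus $\rho=1$ imposes no restriction on correlations.

**The worst-case risk curve.** Define
$$\Psi(\gamma,\kappa,\rho)=\min\left\{\frac{\kappa}{\gamma-1},\ \ \frac1{\gamma-1}+\sqrt{\frac{\kappa}{(1-\rho)(\gamma-1)}}+\frac{\rho\,\kappa\,(\gamma-1)}{(1-\rho)^2\,\gamma}\right\},\tag{2}$$
where the second entry is infinite at $\rho=1$. Our main result is
$$\sup\ \limsup_{d\to\infty}\,(\mathcal R_n-\sigma^2)\ \asymp\ E_*\min\{1,\kappa(\gamma-1)\}+\sigma^2\,\Psi(\gamma,\kappa,\rho).\tag{3}$$
The supremum runs over models that satisfy Assumption 1 and $\|w_*\|^2\lambda_{\max}(\Sigma)\le E_*$. Both implied constants are universal. Theorems 1 and 2 in the Supplementary Material prove the two directions.

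**The position of the singularity.** With explicit constants and for any $\rho$,
$$\frac1{\gamma-1}\le\liminf\mathsf V_n\le\limsup\mathsf V_n\le\frac{(\kappa+1)^2}{4\kappa(\gamma-1)},\qquad \limsup\frac{\mathsf B_n}{\|w_*\|^2\lambda_{\max}(\Sigma)}\le\frac{\kappa(\gamma-1)}{1+\kappa(\gamma-1)}.\tag{4}$$
The variance therefore diverges as $\gamma\downarrow1$ and at no larger ratio.

**Weakly correlated features.** For $\rho=0$, which is the correlation condition of [3], the largest possible limit of $\mathsf V_n$ is exactly
$$V_0(\gamma,\kappa)=\frac{2-\gamma+\sqrt{\gamma^2+(\gamma-1)(\kappa-1)^2/\kappa}}{2(\gamma-1)}.\tag{5}$$
For example, $V_0(2,\kappa)=(\kappa+1)/(2\sqrt\kappa)$.

**The effect of correlations.** At fixed $\gamma$, Equation (2) has order $\sqrt\kappa+\rho\kappa$. The cost of ill-conditioning thus changes from a square root to a linear law at $\kappa\approx\rho^{-2}$. Near the threshold, $\Psi\sim(\gamma-1)^{-1}$ for every fixed $\kappa$ and $\rho<1$. Only $\rho=1$ lets conditioning amplify the interpolation peak by more than a universal factor.

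**Consequences for QELMs.** Equations (5), (6) and (8) of [3] bound $\kappa$ in terms of input strength, reuploads and shots. They can be inserted into Equation (2) whenever the readout satisfies Assumption 1. For instance, if $m_0$ shots give $\kappa=\mathcal O(m_0)$, the limiting label-noise variance is $\mathcal O_\gamma(\sqrt{m_0}+\rho m_0)$.

No better bound in these parameters holds for all QELMs. Our extremal features are bounded, so they can be rescaled into $[-1,1]^d$. They are then produced by $d$ qubits, each rotated about the $Y$ axis by $x_k=\arccos\phi_k$ and read out in the $Z$ basis.

## III. Discussion

The two statistics of Meyer et al. determine the worst case in the over-parametrized regime up to a universal factor. The linear dependence on $\kappa$ in Equation (1) is correct for $\gamma\ge\kappa+1$ and for maximal correlations. At fixed $\gamma$ and weak correlations, it is too large by a factor of order $\sqrt\kappa$.

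The almost sure formulation is necessary. Let $\phi=O\xi$, with $\xi$ uniform on $\{\pm1\}^d$ and $O$ an independent Haar rotation conditioned on $\|O-I\|\le2^{-d}$. Then $\Sigma=I$, $\|z\|=\sqrt d$, $K=\mathcal O(1)$, and $\Phi$ has full rank almost surely. With probability $2^{-d}$ the first two samples share $\xi$, and then $\mathsf V_n\ge4^{d-1}/d$. Hence $\mathbb E\mathsf V_n\to\infty$.

We do not find the optimal constant in Equation (3) for $\rho>0$. We also keep norm concentration as a hypothesis, and we hold $\kappa$ fixed as $d\to\infty$.

## IV. Methods

**A matrix fixed-point equation.** Quadratic forms of $z$ do not concentrate when $\rho>0$, so the usual scalar equation is unavailable. A leave-one-out argument of the standard kind [12] reduces the risk to a matrix equation instead. This equation is a regularized form of Tyler's [13], and versions of it appear for variance profiles [9] and for random sampling [14]. Our contribution is the sharp estimate of its derivative.

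**Correlation as a spectral gap.** The number $1-\rho$ is the spectral gap of a Markov kernel built from squared inner products of features. The same gap is used for frame scaling [15] and for Tyler's estimator [16]. We combine it with the Kantorovich inequality to bound the variance carried by a typical sample. A weak Poincaré inequality, in the sense of Röckner and Wang [17], controls the atypical samples and yields the term linear in $\kappa$.

**Extremal features.** The lower bounds use two blocks of coordinates and two types of samples, for which the matrix equation can be solved explicitly.

## References

1. M. Belkin, D. Hsu, S. Ma, S. Mandal, *Reconciling modern machine-learning practice and the classical bias–variance trade-off*, PNAS 116 (2019).
2. T. Hastie, A. Montanari, S. Rosset, R. J. Tibshirani, *Surprises in high-dimensional ridgeless least squares interpolation*, Ann. Statist. 50 (2022).
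3. S. Meyer, E. Yilmaz, A. Lucchi, F. Tacchino, F. Scala, *Shaping double descent in quantum extreme learning through model design*, arXiv:2610.06581.
4. C. Cheng, A. Montanari, *Dimension free ridge regression*, arXiv:2210.08571.
5. T. Misiakiewicz, B. Saeed, *A non-asymptotic theory of kernel ridge regression*, arXiv:2403.08938.
6. Z. Fan, R. Ma, E. Paquette, Z. Wang, *Anisotropic local law for non-separable sample covariance matrices*, arXiv:2602.17960.
7. R. Ma, T. Misiakiewicz, *The anisotropic local law for sample covariance matrices under quadratic-form concentration*, arXiv:2609.09440.
8. A. Tsigler, P. L. Bartlett, *Benign overfitting in ridge regression*, arXiv:2009.14286.
9. K. H. Huang, H. Ye, S. Laha, M. Austern, *The zero pattern of a design matrix drives multiple descent in over-parameterized regression*, arXiv:2607.24041.
10. M.-A. Moisescu-Pareja, E. Dohmatob, *New multiple descent phenomena induced by heterogeneous data*, arXiv:2610.38002.
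11. G. Mel, S. Ganguli, *A theory of high dimensional regression with arbitrary correlations between input features and target functions*, ICML (2021).
12. Z. Bai, J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, Springer (2010).
13. D. E. Tyler, *A distribution-free M-estimator of multivariate scatter*, Ann. Statist. 15 (1987).
14. C. Niu, Z. Liao, Z. Ling, M. W. Mahoney, *Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton*, arXiv:2502.13583.
15. T. C. Kwok, L. C. Lau, A. Ramachandran, *Spectral analysis of matrix scaling and operator scaling*, arXiv:1904.03213.
16. C. Franks, A. Moitra, *Rigorous guarantees for Tyler's M-estimator via quantum expansion*, arXiv:2002.00071.
17. M. Röckner, F.-Y. Wang, *Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups*, J. Funct. Anal. 185 (2001).
18. D. Holzmüller, *On the universality of the double descent peak in ridgeless regression*, arXiv:2010.01851.
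19. D. L. Burkholder, *Distribution function inequalities for martingales*, Ann. Probab. 1 (1973).

# Supplementary Material

## A. Notations

**Asymptotics.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\mathcal O(d^{-q})$ for every $q$. A random quantity is $o(1)$ w.o.p. if its modulus is below each fixed positive level w.o.p. By Borel–Cantelli it then tends to zero almost surely.

**Matrices and functions.** Put $\langle A\rangle=d^{-1}\operatorname{Tr}A$ and, for symmetric $A$, $\operatorname{Var}A=\langle A^2\rangle-\langle A\rangle^2$. Let $u$ be a random unit vector with $\mathbb Euu^\top=I/d$. For an independent copy $u'$ and a function $\varphi=\varphi(u)$, write $\varphi'=\varphi(u')$. Define
$$SA=u^\top Au,\qquad S^*\varphi=d\,\mathbb E[\varphi\,uu^\top].$$
These maps preserve order and means, and they satisfy $SI=1$, $S^*1=I$ and $\mathbb E[\varphi\,SA]=\langle A\,S^*\varphi\rangle$. They are $L^2$ contractions because $(SA)^2\le S(A^2)$. For $A\succ0$ and $\varphi>0$,
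$$1/SA\le S(A^{-1}),\qquad (S^*\varphi)^{-1}\preceq S^*(1/\varphi).\tag{A1}$$
The first inequality is Cauchy–Schwarz. The second is a Schur complement of $d\,\mathbb E\big[\begin{pmatrix}\varphi&1\\1&1/\varphi\end{pmatrix}\otimes uu^\top\big]\succeq0$.

**Correlation.** Call $u$ *$\rho$-correlated* if $\operatorname{Var}(SA)\le\rho\operatorname{Var}A$ for all symmetric $A$. By duality, $\operatorname{Var}(S^*\varphi)\le\rho\operatorname{Var}\varphi$ then holds as well. Every $u$ is $1$-correlated. We use
$$a\in(0,1),\qquad\delta=1-a,\qquad g=1-\rho,\qquad\epsilon=\delta/g,\qquad X=\kappa a/\delta,\qquad\Lambda=\frac{(\kappa+1)^2}{4\kappa}\le\kappa .$$
For $a=1/\gamma$, we have $\Psi=\min\{X,\ a/\delta+\sqrt{X/g}+\rho\kappa\delta/g^2\}$. The operator $SS^*$ has the symmetric Markov kernel $k_0=d(u^\top u')^2$, and
$$\mathcal E_0(\varphi):=\mathbb E[\varphi(\varphi-SS^*\varphi)]=\tfrac12\mathbb E[k_0(\varphi-\varphi')^2]\ge g\operatorname{Var}\varphi.\tag{A2}$$

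## B. Overview

Section C proves the upper bounds from a deterministic equation. Section D constructs the extremal features. Section E solves the equation and connects it to the random design, without using the estimates of Sections C and D.

## C. Risk Bounds in the Over-parametrized Regime

**Theorem 1 (Upper Bounds).** *Under Assumption 1, the following holds almost surely. The matrix $\Phi$ has rank $n$ for all large $d$, Equation (4) holds, and $\limsup\mathsf V_n\lesssim\Psi(\gamma,\kappa,\rho)$. If $\rho=0$, then $\limsup\mathsf V_n\le V_0(\gamma,\kappa)$.*

### 1. The Deterministic Equation

For $T\succ0$, consider the system
$$R^{-1}=T+M,\qquad M=S^*t,\qquad t=a/r,\qquad r=SR.\tag{C1}$$

**Lemma 1.** *Equation (C1) has a unique solution $R(T)\succ0$. It is smooth and decreasing in $T$, with $R(cT)=R(T)/c$ and $R(I)=\delta I$.*

A dot denotes the derivative along $T+sI$ at $s=0$. Put $V=V(T)=\mathbb E\dot t$. On the random side, let $Z=\Sigma^{-1/2}\Phi$, let the columns of $Y$ be an orthonormal basis of $\ker Z^\top$, and put
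$$G(T)=Y(Y^\top TY)^{-1}Y^\top,\qquad h(T)=\operatorname{Tr}(Z^\top T^{-1}Z)^{-1}.$$

**Proposition 1.** *Suppose Assumption 1 holds and take $a=n/d$. Then $Z$ has rank $n$ w.o.p. Moreover, there is a $(\rho_d+o(1))$-correlated $u$, equal to $z/\sqrt d$ when $\|z\|=\sqrt d$ almost surely, with the following property. For deterministic unit vectors $y$ and deterministic $T$ with spectrum in a fixed compact subset of $(0,\infty)$, w.o.p.*
$$y^\top G(T)y=y^\top R(T)y+o(1),\qquad h(T)=\mathbb Et+o(1).$$

Both statements are proved in Section E. Rescale the features so that $T=\Sigma^{-1}$ satisfies $\kappa^{-1}I\preceq T\preceq I$. We have $h(T)=\min\{\operatorname{Tr}L^\top TL:Z^\top L=I_n\}$. The minimizer is $L=\Sigma Z(Z^\top\Sigma Z)^{-1}$, and $\mathsf V_n=\operatorname{Tr}L^\top L$. Thus $h(T+sI)\le h(T)+s\mathsf V_n$ for both signs of $s$. Proposition 1 and the mean value theorem give, for each small fixed $\eta>0$ and w.o.p.,
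$$\min_{|s|\le\eta}V(T+sI)-o(1)\le\mathsf V_n\le\max_{|s|\le\eta}V(T+sI)+o(1).\tag{C2}$$

It remains to bound $V$ when $u$ is $\rho$-correlated and $\kappa^{-1}I\preceq T\preceq I$. Define
$$W=-\dot R,\qquad f=\dot t/t,\qquad v=1+\dot t,\qquad N=S^*v,\qquad\bar r=\langle R\rangle,\qquad\tau=a/\bar r.$$
Since $\langle MR\rangle=\mathbb E[tr]=a$, we have $\langle TR\rangle=\delta$. Differentiating this identity and Equation (C1) gives
$$\langle TW\rangle=\bar r,\qquad W=RNR,\qquad\dot t=a\,SW/r^2.\tag{C3}$$
For $s>0$ we have $(1+s)T\preceq T+sI\preceq(1+\kappa s)T$. Lemma 1 therefore yields $R\preceq W\preceq\kappa R$, as well as
$$\delta I\preceq R\preceq\kappa\delta I,\qquad 1\le f\le\kappa,\qquad\dot t\le X.\tag{C4}$$
Finally, pair $T^2+\kappa^{-1}I\preceq(1+\kappa^{-1})T$ with $W$ and use the arithmetic–geometric mean inequality. This gives the Kantorovich inequality
$$\langle W\rangle\langle TWT\rangle\le\Lambda\bar r^2.\tag{C5}$$

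### 2. Fluctuations of the Solution

Put $B=R/\bar r$ and $b=SB$, so that $t=\tau/b$. Let $D=\operatorname{Var}B$ and $\Delta=\langle B^2\rangle-\mathbb Eb^2$. Then $\operatorname{Var}b\le\rho D$ and $\Delta\ge gD$.

**Lemma 2.** *If $\rho<a$, then $D\le\delta/(a-\rho)$. If $\epsilon\le1/16$, then $D\le2\epsilon$ and $\Delta\lesssim\bar r\epsilon$.*

*Proof.* Expanding $M^{-1}=(R^{-1}-T)^{-1}$ as a geometric series shows $M^{-1}\succeq R+RTR$. By (A1), $S^*r\succeq aM^{-1}$, so
$$S^*b\succeq a(B+\bar rBTB).\tag{C6}$$
Pairing with $B$ gives $gD\le\Delta\le\delta(1+D)-a\bar r\langle TB^3\rangle$. Since $g-\delta=a-\rho$, both bounds on $D$ follow.

Using $\bar r\langle TB\rangle=\delta$, the same inequality reads
$$\Delta\le\delta D+\delta^2+a\bar r\langle TB(I-B^2)\rangle.$$
For $x\ge0$ we have $x(1-x^2)\le2\sqrt x\,|1-x|$. In an eigenbasis of $B$, the diagonal entries of $T$ lie in $[0,1]$. Cauchy–Schwarz therefore bounds the last term by $2\bar r\sqrt{\langle TB\rangle D}=2\sqrt{\bar r\delta D}$. Since $D\le\Delta/g$ and $\bar r\ge\delta$, we obtain $\Delta\le\epsilon\Delta+\bar r\epsilon+2\sqrt{\bar r\epsilon\Delta}$. Hence $\Delta\lesssim\bar r\epsilon$. ∎

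### 3. Analysis near the Interpolation Threshold

Throughout this subsection $\epsilon\le1/16$, so $a\ge1/2$. We first bound the harmonic mean of $v$.

**Lemma 3.** *Let $p=1/v$ and $\bar p=\mathbb Ep$. Then $\operatorname{Var}p\le2\epsilon\bar p^2$ and $1/\bar p\le2/\delta+\sqrt{8\kappa/(g\delta)}$.*

*Proof.* Cauchy–Schwarz gives $r^2\le S(RNR)\,S(N^{-1})$, and (A1) gives $N^{-1}\preceq S^*p$. By (C3), it follows that $ap\le SS^*p$. Multiplying by $p$ and averaging gives $a\mathbb Ep^2\le\bar p^2+\rho\operatorname{Var}p$, which proves the first claim.

Similarly $\bar r^2\le\langle W\rangle\langle N^{-1}\rangle\le\langle W\rangle\bar p$. Hence (C5) gives $\langle TWT\rangle\le\kappa\bar p$.

Let $Q=S^*p/\bar p$, and let $\Pi$ be its spectral projection onto $(2,\infty)$. Then $N^{-1}\preceq\bar pQ$ and $I-\Pi\preceq2Q^{-1}\preceq2\bar pN$. Put $A=I-(I-\Pi)B=\Pi+(I-\Pi)(I-B)$. Since $x\le2(x-1)^2$ for $x\ge2$,
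$$\langle A^\top QA\rangle\le\langle\Pi Q\rangle+2D\le2\operatorname{Var}Q+2D\le8\epsilon.$$
Consequently,
$$\delta=\langle TRA\rangle+\frac{\langle TR(I-\Pi)R\rangle}{\bar r}\le\sqrt{\langle TWT\rangle\langle A^\top N^{-1}A\rangle}+\frac{2\bar p\langle TW\rangle}{\bar r}\le\bar p\,(\sqrt{8\kappa\epsilon}+2).\qquad∎$$

To pass from the harmonic mean to the mean, let $\mathcal K$ be the operator with symmetric kernel
$$k=a\,d\,(u^\top Bu')^2/(bb').$$
It satisfies $\nu:=1-\mathcal K1=S(RTR)/r\ge0$ and $\mathbb E[\psi\mathcal K\psi]=a\langle(B\,S^*(\psi/b))^2\rangle\ge0$. Hence $\mathcal K$ is a positive semidefinite contraction on $L^2$. Its Dirichlet form is
$$\mathcal E(\varphi):=\mathbb E[\varphi(\varphi-\mathcal K\varphi)]=\tfrac12\mathbb E[k(\varphi-\varphi')^2]+\mathbb E[\nu\varphi^2].$$

**Lemma 4 (Weak Poincaré Inequality).** *For bounded $\varphi\ge0$,*
$$\mathbb E\varphi^2\lesssim(\mathbb E\varphi)^2+\frac{\mathcal E(\varphi)}g+\frac{\rho\Delta}g\|\varphi\|_\infty^2.$$

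*Proof.* Normalize $\|\varphi\|_\infty=1$.

*Case $\rho\le1/512$.* Let $\psi=\varphi\mathbf 1_{b\ge1/2}$ and $A=S^*(\psi/b)$. Then $\|A\|\le2$ and $\langle A^2\rangle\le4(\mathbb E\varphi)^2+4\rho\mathbb E\varphi^2$. By (C6), $B\preceq2S^*b$, so monotonicity of eigenvalues gives
$$\langle(B-4I)_+^2\rangle\le4\operatorname{Var}(S^*b)\le4\rho D.$$
Using $B^2\preceq32I+2(B-4I)_+^2$, we find
$$\mathbb E[\psi\mathcal K\psi]\le\langle B^2A^2\rangle\le128(\mathbb E\varphi)^2+128\rho\mathbb E\varphi^2+32\rho D.$$
Also $\mathbb E[\varphi\mathcal K\varphi]\le2\mathbb E[\psi\mathcal K\psi]+2\mathbb P(b<1/2)$, and $\mathbb P(b<1/2)\le4\rho D$. Insert these bounds into $\mathbb E\varphi^2=\mathcal E(\varphi)+\mathbb E[\varphi\mathcal K\varphi]$. Absorbing $256\rho\mathbb E\varphi^2$ and using $D\le\Delta/g$ proves the claim.

*Case $\rho>1/512$.* Let $\chi\in[0,1]$ be a $4$-Lipschitz function of $b$ that equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,4]$. Put $e=Bu-bu$. Then $\mathbb E[d(e^\top u')^2]=\mathbb E\|e\|^2=\Delta$. Since $b\,u^\top u'=u^\top Bu'-e^\top u'$,
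$$k_0\lesssim k+d(e^\top u')^2\quad\text{whenever }\chi\chi'>0.$$
Moreover, $|\chi\varphi-\chi'\varphi'|\le\min(\chi,\chi')|\varphi-\varphi'|+4|b-b'|$. These two facts give
$$\mathcal E_0(\chi\varphi)\lesssim\mathcal E(\varphi)+\Delta+\mathcal E_0(b).$$
The operator $\mathcal T=S^*S$ has spectrum in $[0,1]$, so
$$\mathcal E_0(b)=\langle B\,(\mathcal T-\mathcal T^2)B\rangle\le\langle B\,(1-\mathcal T)B\rangle=\Delta.$$
Now apply (A2) to $\chi\varphi$, and use $\mathbb E\varphi^2\le\mathbb E(\chi\varphi)^2+\mathbb P(\chi\ne1)$ with $\mathbb P(\chi\ne1)\le4\Delta/g$. Inserting the factor $\rho$ costs only a constant in this case. ∎

### 4. The Variance Bound

**Proposition 2.** *We have $V\lesssim\Psi(1/a,\kappa,\rho)$. Moreover,*
$$V(1-2a+\delta V)\le a\Lambda+\mathcal O(\sqrt\rho),\tag{C7}$$
*with a constant that depends only on $(a,\kappa)$ and is locally bounded.*

*Proof.* Equation (C4) gives $V\le X$. For the second entry of $\Psi$, fix a universal $\epsilon_0\le1/16$, to be chosen below.

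**Near the threshold: $\epsilon\le\epsilon_0$.** By (A1), $t\le aS(R^{-1})\le1+SS^*t$. Hence $\varphi=(t-2\tau)_+$ satisfies $\varphi-SS^*\varphi\le1$ on its support. That support has probability $m=\mathbb P(b<1/2)\le8\rho\epsilon\le1/2$, so $\operatorname{Var}\varphi\ge\frac12\mathbb E\varphi^2$. By (A2),
$$\tfrac g2\mathbb E\varphi^2\le\mathcal E_0(\varphi)\le\mathbb E\varphi.$$
Together with $(\mathbb E\varphi)^2\le m\mathbb E\varphi^2$, this gives $\mathbb E\varphi\le2m/g$. Therefore
$$V=\mathbb E[tf]\le2\tau\mathbb Ef+16\rho\kappa\delta/g^2.\tag{C8}$$

Equation (C3) says that $f-\mathcal Kf=j$, where $j=S(R^2)/r\ge0$. Averaging gives
$$\mathbb E[\nu f]=\mathbb Ej=\langle RMR\rangle/a\le1/\tau.$$
Testing the same equation against $\log f\in[0,\log\kappa]$ gives
$$\tfrac12\mathbb E[k(f-f')(\log f-\log f')]\le(\log\kappa)/\tau.$$
Since $(\sqrt f-\sqrt{f'})^2\le\frac14(f-f')(\log f-\log f')$, we get $\mathcal E(\sqrt f)\le(1+\frac14\log\kappa)/\tau\le\sqrt\kappa/\tau$. Lemmas 2 and 4 now give a universal $C_1$, independent of $\epsilon_0$, such that
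$$\tau\mathbb Ef\le C_1\Big(\tau(\mathbb E\sqrt f)^2+\frac{\sqrt\kappa}g+\frac{\rho\kappa\delta}{g^2}\Big).\tag{C9}$$

If $\mathbb Ef>2C_1(\mathbb E\sqrt f)^2$, the first term on the right can be absorbed. Otherwise, the Paley–Zygmund inequality shows that $f\ge\mathbb Ef/(8C_1)$ with probability at least $1/(8C_1)$. By Lemmas 2 and 3, $\mathbb P(b>2)+\mathbb P(p<\bar p/2)\le10\epsilon$. Choose $\epsilon_0<1/(80C_1)$. There is then a point at which
$$\frac2{\bar p}\ge v\ge\frac{\tau f}b\ge\frac{\tau\mathbb Ef}{16C_1},$$
and Lemma 3 bounds $\tau\mathbb Ef$. In both cases, (C8) and $\sqrt\kappa/g\le\sqrt{\kappa/(g\delta)}$ yield
$$V\lesssim1/\delta+\sqrt{\kappa/(g\delta)}+\rho\kappa\delta/g^2.$$
This is the required bound, since $a\ge1/2$.

**Away from the threshold: $\epsilon>\epsilon_0$.** If $\rho\ge a/2$, then $\rho\kappa\delta/g^2\ge\epsilon_0^2X/2$, and $V\le X$ suffices. Suppose $\rho<a/2$, so that $\delta>\epsilon_0/2$. Lemma 2 gives $\mathbb P(b<1/2)\le8\rho\delta/a$. Use $\dot t\le X$ on this event and (C3) on its complement. With (C5), this gives
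$$V\le\frac{4a\langle W\rangle}{\bar r^2}+8\rho\kappa\le\frac{4a\kappa}{\langle TWT\rangle}+8\rho\kappa.$$
By Cauchy–Schwarz,
$$\langle MRN\rangle=\mathbb E[t\,u^\top RNu]\le\sqrt{\mathbb E[t^2SW]\langle N\rangle}=\sqrt{aV(1+V)}.$$
Since $TR=I-MR$, it follows that $\langle TRN\rangle\ge(1-\sqrt a)(1+V)$. On the other hand, $\langle TRN\rangle^2\le\langle TWT\rangle(1+V)$. Hence $\langle TWT\rangle\ge\delta^2V/4$, and so $V\le4\sqrt{a\kappa}/\delta+8\rho\kappa$. This suffices because $\delta\gtrsim1$.

**Proof of (C7).** By (C4), all quantities are bounded in terms of $(a,\kappa)$, and $r\ge\delta$. The variances of $r$, $SW$, $M$ and $N$ are therefore $\mathcal O(\rho)$. Up to errors $\mathcal O(\sqrt\rho)$, measured in the norm $\langle A^\top A\rangle^{1/2}$ for matrices,
$$V=a\langle W\rangle/\bar r^2,\qquad M=\tau I,\qquad N=(1+V)I.$$
To the same accuracy,
$$\langle TWT\rangle=\langle(I-MR)N(I-RM)\rangle=(1+V)(1-2a)+\tau^2\langle W\rangle=1-2a+\delta V.$$
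Substitution in (C5) proves (C7). ∎

*Proof of Theorem 1.* Apply Proposition 2 in (C2), after rescaling $T+sI$, which leaves $V$ unchanged. Let $d\to\infty$ and then $\eta\to0$. Continuity of $\Psi$ gives the general variance bound. Equation (5) is the positive root of $V(1-2a+\delta V)=a\Lambda$, which gives the bound for $\rho=0$.

For Equation (4), Proposition 1 gives $h(I)\to1/(\gamma-1)$. The variational formula gives the known inequality $\mathsf V_n\ge h(I)$ (cf. [18]). For the upper bound, write $Z=OF$ with $O^\top O=I_n$, and put $A=O^\top\Sigma O$. Then
$$O^\top\Sigma^2O\preceq(1+\kappa)A-\kappa I\preceq\Lambda A^2.$$
Since $L=\Sigma OA^{-1}F^{-\top}$, this gives $\mathsf V_n\le\Lambda h(I)$.

Finally, $I-P_\Phi=T^{1/2}G(T)T^{1/2}$ and $\mathsf B_n\le\lambda_{\max}(\Sigma)\,w_*^\top(I-P_\Phi)w_*$. By (C4), $M\succeq\frac a{\kappa\delta}I$, so $T^{1/2}RT^{1/2}\preceq\frac{\kappa\delta}{a+\kappa\delta}I$. Proposition 1 completes the proof. ∎

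## D. Extremal Feature Maps

**Theorem 2 (Lower Bounds).** *Fix $\gamma>1$, $\kappa\ge1$ and $\rho\in[0,1]$. Each of the following holds almost surely for some model that satisfies Assumption 1, has $\|z\|=\sqrt d$, and has sub-Gaussian norm bounded in $d$:*

1. *$\mathsf V_n\to V_0(\gamma,\kappa)$, with $\rho_d\to0$;*
2. *$\lim\mathsf V_n\gtrsim\Psi(\gamma,\kappa,\rho)$;*
3. *$\lim\mathsf B_n\ge\frac14\min\{1,\kappa(1-1/\gamma)\}$, with $\|w_*\|=\lambda_{\max}(\Sigma)=1$.*

Together with Theorem 1, this proves Equation (3), since the larger of two terms is at least half their sum. In this section $a=1/\gamma$.

### 1. Two-Block Features

Let $\theta\in[0,1)$ be a random variable with finitely many values and mean $\alpha_1>0$. Put $\alpha_2=1-\alpha_1$ and
$$z=\sqrt d\,\big(\sqrt\theta\,\omega_1,\ \sqrt{1-\theta}\,\omega_2\big),$$
where $\theta,\omega_1,\omega_2$ are independent and $\omega_i$ is uniform on the unit sphere of $\mathbb R^{\alpha_id}$. We shift the largest value of $\theta$ by $\mathcal O(1/d)$ to make the dimensions integral. Then $z$ is isotropic, has norm $\sqrt d$, and has bounded sub-Gaussian norm.

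Let $A$ be symmetric, with normalized block traces $A_1,A_2$. Given $\theta$, the variable $SA$ has mean $\theta A_1+(1-\theta)A_2$ and variance $\mathcal O(\langle A^2\rangle/d)$. Since $\alpha_1\alpha_2(A_1-A_2)^2\le\langle A^2\rangle$,
$$\limsup\rho_d\le\rho_0:=\operatorname{Var}\theta/(\alpha_1\alpha_2).$$

For $\lambda\ge1$, put
$$\pi=\frac{\lambda\theta}{\lambda\theta+1-\theta},\qquad m_1=\alpha_1-a\mathbb E\pi,\qquad m_2=\delta-m_1,\qquad J=a\mathbb E[\pi(1-\pi)].$$
Since $\pi\ge\theta$, we have $m_1\le\delta\alpha_1$ and $m_2\ge\delta\alpha_2$. Suppose that $m_1>0$. Substitution shows that the block-scalar matrix with values $(R_1,R_2)=(\lambda,1)$ solves (C1) for $T_i=m_i/(\alpha_iR_i)$. We take $\Sigma=T^{-1}$, so that
$$\kappa(\Sigma)=\lambda\,\frac{\alpha_1m_2}{\alpha_2m_1}.\tag{D1}$$

By uniqueness, the solution stays block-scalar along $T+sI$. With $F_i=-\dot R_i/R_i$, differentiating $\alpha_iT_iR_i=m_i$ gives
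$$(m_1+J)F_1-JF_2=\alpha_1R_1,\qquad(m_2+J)F_2-JF_1=\alpha_2R_2.$$
Since $1+V=\langle N\rangle=\sum_i\alpha_iF_i/R_i$,
$$1+V=\frac{\alpha_1^2(m_2+J)+\alpha_2^2(m_1+J)+J\alpha_1\alpha_2(\lambda+\lambda^{-1})}{m_1m_2+J\delta}.$$
The denominator is at most $(m_1+J)\min\{m_2+J,\delta\}$. Also $\alpha_1^2m_2+\alpha_2^2m_1\ge m_1m_2/\delta$ by Cauchy–Schwarz. Hence
$$1+V\ge\frac{\alpha_1^2}{m_1+J},\qquad V\ge\frac a\delta+\frac{\alpha_1\alpha_2(\lambda-1)^2}{\delta\lambda}\cdot\frac J{m_1+J}.\tag{D2}$$
These two scalar equations do not involve $d$, and their Jacobian is nonsingular. Thus $V$ is continuous in $T$, $a$ and the values of $\theta$, and (C2) gives $\mathsf V_n\to V$.

### 2. Proof of Theorem 2

**Equality at $\rho=0$.** Take $\theta\equiv\alpha_1$ and $(T_1,T_2)=(1/\kappa,1)$. By symmetry $R$ is block-scalar, so $t$ and $\dot t$ are constant. The errors in the derivation of (C7) therefore vanish. Equality holds in (C5) when the two blocks contribute equally to $\langle TW\rangle$. The share of the first block is continuous in $\alpha_1$. Since $\delta I\preceq W\preceq\kappa^2\delta I$, it tends to $0$ and $1$ as $\alpha_1$ does. Some $\alpha_1$ thus gives $V=V_0$, which proves item 1.

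We have $V_0\ge a/\delta$, and the quadratic equation gives $V_0^2+V_0\ge X/4$. Hence
$$V_0\gtrsim a/\delta+\min\{X,\sqrt X\}.\tag{D3}$$
For item 2, it now suffices to attain each of $\min\{X,\rho\kappa\delta/g^2\}$ and $\min\{X,\sqrt{X/g}\}$ up to a constant.

**The linear term.** Assume $\rho>0$ and set
$$\beta=\min\Big\{\frac14,\frac{\rho\delta}{6ag}\Big\},\qquad\alpha_1=a\Big(1-\beta+\frac\delta2\Big),\qquad\lambda=\frac{\kappa\alpha_2}6,\qquad\Xi=X\alpha_2^2\min\Big\{1,\frac\beta\delta\Big\}.$$
Then $\frac34a\le\alpha_1\le\frac32a$, $\alpha_2\ge\delta/2+a\beta$ and $1-\beta-\alpha_1\ge\delta/4$.

If $\beta=1/4$, then $\alpha_2\ge1/4$ and $\Xi\gtrsim X$. Otherwise $\alpha_2\ge\delta/(6g)$ and $\rho\le a+\rho\delta\le\frac52a$, so $\Xi\gtrsim\rho\kappa\delta/g^2$. It is therefore enough to attain $\Xi$.

If $\lambda<2/a$, then $\Xi\le\min\{X,12/\delta\}$. This is $\lesssim a/\delta$ for $a\ge1/2$ and $\lesssim\min\{X,\sqrt X\}$ for $a<1/2$, so (D3) suffices.

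Suppose $\lambda\ge2/a$. With probability $\beta$, let $\theta$ take the value $\theta_1$ at which $\pi=\pi_1:=\min\{\frac12,\frac\delta{4\beta}\}$. Then $\theta_1\le1/\lambda<\alpha_1$. Otherwise let $\theta=(\alpha_1-\beta\theta_1)/(1-\beta)<1$. Since $\operatorname{Var}\theta\le\beta\alpha_1^2/(1-\beta)$ and $g\beta\alpha_1\le\rho\delta/4$,
$$\rho_0\le\frac{\beta\alpha_1}{\beta\alpha_1+(1-\beta-\alpha_1)}\le\frac{\beta\alpha_1}{\beta\alpha_1+\delta/4}\le\rho.$$
Next, $m_1\ge\alpha_1-a(1-\beta)-a\beta\pi_1\ge a\delta/4$. By (D1), $\kappa(\Sigma)\le6\lambda/\alpha_2=\kappa$. Finally, $m_1\le\frac32a\delta$ and $J\ge a\beta\pi_1/2$, so $J/(m_1+J)\gtrsim\min\{1,\beta/\delta\}$. The second bound in (D2) gives $V\gtrsim\Xi$.

**The square-root term.** If $g\ge1/2$, use (D3). If $g<1/2$ and $\delta\ge g/2$, then $\rho\kappa\delta/g^2\ge X/8$, and the linear term already attains $X$.

In the remaining case $a>3/4$. Put $\alpha_2=\delta/g<1/2$ and $\lambda=\sqrt{\kappa\alpha_2}$, so that $\sqrt{X/g}\le\lambda/\delta$. If $\lambda<1$, use (D3) again. Otherwise let $\theta=a$ with probability $\alpha_1/a$ and $\theta=0$ with the remaining probability. Then
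$$\rho_0=1-\frac\delta{\alpha_2}=\rho,\qquad J\le m_1=\frac{\alpha_1\delta}{\lambda a+\delta},\qquad\kappa(\Sigma)\le\frac{\lambda^2}{\alpha_2}=\kappa.$$
Equation (D2) gives $1+V\ge\lambda/(8\delta)$ and $V\ge1$. This proves item 2.

**The bias.** Take $z$ uniform on the sphere of radius $\sqrt d$, $\Sigma=\operatorname{diag}(\mu,1,\dots,1)$ with $\mu=\max\{\delta,1/\kappa\}$, and $w_*=e_1$. The Beta variable $q=(YY^\top)_{11}$ tends to $\delta$ almost surely. By the Sherman–Morrison formula,
$$\mathsf B_n=\frac{\|G(\Sigma^{-1})e_1\|^2}\mu=\frac{\mu q}{(\mu(1-q)+q)^2}\longrightarrow\frac{\mu\delta}{(a\mu+\delta)^2}\ge\frac\delta{4\mu}=\frac14\min\{1,\kappa\delta\}.\qquad∎$$

## E. Technical Details

### 1. Proof of Lemma 1

The map $\mathcal F(R)=(T+S^*(a/SR))^{-1}$ preserves order, and $\mathcal F(cR)\prec c\mathcal F(R)$ for $c>1$. Its iterates starting from $\delta I/\|T\|$ increase and stay below $\delta\|T^{-1}\|I$. They therefore converge to a solution.

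Let $R_1\preceq\mathcal F(R_1)$ and $\mathcal F(R_2)\preceq R_2$ be positive definite, and let $c$ be minimal with $R_1\preceq cR_2$. If $c>1$, then $R_1\preceq\mathcal F(cR_2)\prec cR_2$, a contradiction. So $R_1\preceq R_2$, which proves uniqueness and monotonicity in $T$. Homogeneity and $R(I)=\delta I$ follow by substitution.

At the solution, the derivative of $\mathcal F$ preserves order and sends $R$ to $RMR\prec R$. It is thus a strict contraction in the norm $\|R^{-1/2}AR^{-1/2}\|$. The implicit function theorem gives smoothness. ∎

### 2. Proof of Proposition 1

Constants here may depend on $\gamma$, on the spectral range of $T$ and on the constants in Assumption 1. All estimates are uniform over deterministic unit vectors. We use the Burkholder–Rosenthal inequality [19, Theorem 21.1]: for martingale differences $D_j$ and $q\ge2$,
$$\mathbb E\Big|\sum_jD_j\Big|^q\le C_q\Big(\mathbb E\Big(\sum_j\mathbb E_{j-1}D_j^2\Big)^{q/2}+\sum_j\mathbb E|D_j|^q\Big).\tag{E1}$$

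**Normalization.** Put $u_j=z_j/\|z_j\|$, taking a fixed unit vector if $z_j=0$, and let $\omega=d^{-c}$. Assumption 1 gives $(y^\top u_1)^2\le\omega$ w.o.p. It also gives $\xi:=\|\Gamma-I\|\to0$ for $\Gamma=d\,\mathbb Eu_1u_1^\top$. Indeed, $d/\|z\|^2=1+o(1)$ w.o.p., and all moments of $\|z\|$ grow polynomially in $d$. Consequently,
$$\mathbb E(y^\top u_1)^{2q}=\mathcal O_q(\omega^{q-1}/d).\tag{E2}$$

The matrix $I-(1-\xi)\Gamma$ has eigenvalues $\mu_i\in[0,2\xi]$, with average $\xi$. Let the law of $u$ be $(1-\xi)$ times the law of $u_1$, plus masses $\mu_i/d$ at the corresponding unit eigenvectors. Then $\mathbb Euu^\top=I/d$ exactly, and
$$S^*\varphi=d\,\mathbb E[\varphi(u_1)u_1u_1^\top]+\mathcal O(\xi\sup|\varphi|)$$
in operator norm. For traceless symmetric $A$, the added masses contribute at most $2\xi\langle A^2\rangle$ to $\mathbb E(SA)^2$. Also $d^{-2}\mathbb E(z^\top Az)^2\le\rho_d\langle A^2\rangle$ by the definition of $\rho_d$. The event on which the norm deviates is negligible, since $\|A\|^2\le d\langle A^2\rangle$. Hence $u$ is $(\rho_d+o(1))$-correlated.

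**Distances between samples.** Let $Q_k$ project onto $\{u_1,\dots,u_k\}^\perp$. For $k\le n$, put $c_k=1-\delta/2-k/d\ge\delta/2$. For a fixed unit vector $y$, define
$$\xi_l=(y^\top Q_lu_{l+1})^2/(y^\top Q_ly),\qquad\text{with }0/0=0.$$
Then $\xi_l\le\omega$ w.o.p. and $\mathbb E_l\xi_l\le(1+o(1))/d$. By (E1) and (E2), the martingale $\sum_{l<k}(\xi_l-\mathbb E_l\xi_l)/c_l$ has $L^q$ norm $\mathcal O_q(\sqrt\omega)$ for every $q$. Taking logarithms, we obtain w.o.p.
$$\prod_{l<k}\Big(1-\frac{\xi_l}{c_l}\Big)\ge(1-o(1))\prod_{l<k}\Big(1-\frac1{dc_l}\Big)=(1-o(1))\frac{c_k}{c_0}\ge c_k,$$
with all factors positive. By independence and a union bound, this also holds for $y=u_{k+1}$ and all $k<n$.

The Gram–Schmidt recursion gives
$$y^\top Q_ky=\prod_{l<k}\Big(1-\frac{\xi_l}{u_{l+1}^\top Q_lu_{l+1}}\Big).$$
Induction on $k$ therefore shows that $u_{k+1}^\top Q_ku_{k+1}\ge c_k$ for all $k<n$, w.o.p. It follows that $y^\top Q_ny\ge\delta/2$ w.o.p. for each fixed $y$. By exchangeability, w.o.p. every $u_j$ has squared distance at least $\delta/2$ from the span of the others. In particular, $Z$ has rank $n$.

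**Concentration.** Write $G=G(T)$ and $\bar G=\mathbb EG$, and let $G_j$ be the same matrix with sample $j$ removed. All of these have norm at most $\|T^{-1}\|$. By the previous step, $\lambda_{\min}(\bar G)$ is bounded below, and so w.o.p. are the numbers $r_j=u_j^\top G_ju_j$.

The matrix $I-T^{1/2}GT^{1/2}$ projects onto the span of the vectors $T^{-1/2}u_j$. The formulas for a rank-one update, for a dual basis and for the diagonal of an inverse Gram matrix give
$$G=G_j-\frac{G_ju_ju_j^\top G_j}{r_j},\qquad I=TG+\sum_j\frac{u_ju_j^\top G_j}{r_j},\qquad h(T)=\sum_j\frac1{\|z_j\|^2r_j}.\tag{E3}$$

The Doob increments of $y^\top Gy$ are $-(\mathbb E_j-\mathbb E_{j-1})\zeta_j$, where $\zeta_j=y^\top(G_j-G)y$. This variable is always bounded, and w.o.p. it is $\mathcal O((y^\top G_ju_j)^2)$. Since $G_j$ is independent of $u_j$, (E1) and (E2) give
$$\|y^\top(G-\bar G)y\|_{L^q}=\mathcal O_q(\sqrt\omega).$$
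The exceptional event contributes only a power of $n$ times its probability. Also $\zeta_j=\mathcal O(\omega)$ w.o.p. Hence $\|\mathbb EG_j-\bar G\|=o(1)$, and $y^\top G_jy=y^\top\bar Gy+o(1)$ w.o.p. Conditioning on $u_j$ shows that w.o.p., uniformly in $j$,
$$r_j=u_j^\top\bar Gu_j+o(1).\tag{E4}$$

**Identification of the limit.** Test the middle identity of (E3) between unit vectors $y$ and $\tilde y$, and replace $r_j$ using (E4). The error has expectation $o(1)$, because Cauchy–Schwarz gives
$$\mathbb E\sum_j|y^\top u_j|\,|u_j^\top G_j\tilde y|=\mathcal O(1).$$
On the exceptional event, the modified expression is $\mathcal O(n)$ and contributes negligibly. Taking expectations and using the independence of $u_j$ and $G_j$ yields
$$I=\big(T+S^*(a/S\bar G)\big)\bar G+o(1)$$
in operator norm.

Thus the symmetric matrix $\tilde T=\bar G^{-1}-S^*(a/S\bar G)$ satisfies $\|\tilde T-T\|=o(1)$, and $\bar G=R(\tilde T)$. Monotonicity and homogeneity in Lemma 1 give $\|\bar G-R(T)\|=o(1)$. This proves the statement about $G$.

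Finally, (E3) and (E4) give $h(T)=n^{-1}\sum_jt(u_j)+o(1)$ w.o.p. The function $t$ is deterministic and bounded, so Hoeffding's inequality gives $h(T)=\mathbb Et+o(1)$ w.o.p. ∎
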